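# Synchronization of Oscillators by Coupling Noise Alone: Isochron Curvature and the Exponent 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider identical limit cycle oscillators on an undirected graph that interact only through independent Itô noises, whose smooth coefficient vanishes when two neighbors agree. Aminzare and Srivastava gave conditions for exponential synchronization when such noise accompanies a deterministic coupling. We ask what the noise can do by itself. If the curvature of the isochrons takes both signs along the cycle, we construct one noise coefficient that synchronizes every connected network, at every intensity, from every initial state in the basin. Almost surely, the error is $O(t^{-\alpha})$ for all $\alpha<1/2$. We then prove matching lower bounds for weak noise and for a notion of synchronization that includes stability. On a class of graphs that contains the chain of five nodes, no smooth coefficient achieves an exponent above $1/2$, and none achieves any positive exponent if the curvature is definite. For analytic planar oscillators, the supremum of the exponents that one coefficient can achieve on all networks is therefore $1/2$ or $0$, and the second-order phase response curve (PRC) decides which. All results concern the unreduced equations.

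**Key words.** Coupling noise, stochastic synchronization, isochrons, second-order phase response curve, stochastic averaging, lower bounds.

## 1 Introduction

Noise can bring oscillators into step. The best understood mechanism is a weak common noise, which typically makes the phase differences of uncoupled oscillators decay exponentially [3–5]. Noise generated in the connections of a network is different: each oscillator receives its own random input, and there is no shared signal to follow.

Phase response curves describe how an oscillator reacts to small inputs. For white noise the first-order PRC is not enough, because the Itô formula also brings in the Hessian of the phase map, called the second-order PRC [1, 7]. Giacomin, Poquet, and Shapira [6] proved that this Hessian determines the noise-induced frequency shift of a single oscillator.

Aminzare and Srivastava [1] derived phase equations, containing both PRCs, for networks with deterministic coupling, common noise, and coupling noise. They gave sufficient conditions for exponential synchronization in which the coupling noise can contribute favorably, and they proposed designing the interaction from the PRCs; see also [2]. Their model switches the coupling noise off when the deterministic coupling is absent.

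Our goal is to find how far this program can go with coupling noise as the only interaction. We give two kinds of results. First, under a condition on the second-order PRC, we construct a smooth coupling noise that synchronizes all connected undirected networks almost surely, at rate $t^{-\alpha}$ for every $\alpha<1/2$. Second, for weak smooth noise on an explicit class of graphs, we show that stable synchronization with an exponent above $1/2$ is impossible. On the same graphs, oscillators whose isochrons have definite curvature admit no polynomial rate.

The mechanism is as follows. Noise along an isochron, proportional to a phase difference $\varphi$, causes a phase drift proportional to the curvature times $\varphi^2$. This drift is even in $\varphi$, and on our class of graphs it is destabilizing. When it can be made to cancel over a period, a cubic attraction can take over, and a cubic attraction gives the rate $t^{-1/2}$.

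Section 2 introduces the model and states the theorems. Section 3 reviews phase and amplitude coordinates. Section 4 constructs the synchronizing noise. Section 5 develops averaging estimates, which Section 6 uses to prove the lower bounds. Section 7 treats planar oscillators and gives examples, and Section 8 concludes.

## 2 Stochastic synchronization by coupling noise

For $i=1,\dots,N$, with $N\ge2$, let $x_i\in\mathbb R^m$, $m\ge 2$, satisfy the Itô equation

$$dx_i=F(x_i)\,dt+\delta\sum_{j=1}^N c_{ij}\,C(x_j,x_i)\,dW_{ij}.\tag{1}$$

This is the network of [1, Section 5] without deterministic coupling or intrinsic noise. Throughout, smooth means $C^\infty$.

**Intrinsic dynamics.** The smooth vector field $F$ has a stable hyperbolic limit cycle $\Gamma=\{\gamma(\theta)\}$ with frequency $\omega$ and basin $\Omega$. Its phase map $\Phi:\Omega\to\mathbb R/2\pi\mathbb Z$ is smooth and satisfies $\Phi(\gamma(\theta))=\theta$ and $\nabla\Phi\cdot F=\omega$ [6, Theorem 2.1]. The two PRCs are $Z(\theta)=\nabla\Phi(\gamma(\theta))$ and $H(\theta)=\nabla^2\Phi(\gamma(\theta))$. We write $\langle\cdot\rangle$ for the mean over $\theta\in[0,2\pi]$.

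**Coupling dynamics.** The weights $c_{ij}=c_{ji}\ge0$, with $c_{ii}=0$, define a connected graph, and $\delta>0$ is the noise intensity. The $W_{ij}$ are independent $m$-dimensional Wiener processes, one for each ordered pair. A *coupling noise* is any smooth $m\times m$ matrix function $C$ with $C(x,x)=0$. No symmetry of $C$ is assumed.

We lift the phases $\theta_i=\Phi(x_i)$ continuously to $\mathbb R$, and set $\psi=\frac1N\sum_i\theta_i$ and $e_i=\theta_i-\psi$.

**Definition 1 (Synchronization with an exponent).** The network *synchronizes with exponent* $\alpha>0$ if for every $\eta>0$ there are $M,\varepsilon_0>0$ with the following property. Every solution that starts in $\Gamma^N$ with $|e(0)|\le\varepsilon_0$ stays in $\Omega^N$ and satisfies

$$|e(t)|\le M\min\{|e(0)|,\ t^{-\alpha}\}\qquad\text{for all }t>0$$

with probability at least $1-\eta$.

Like the moment stability of [1], this asks for a bound proportional to the initial error as well as for decay.

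**Definition 2 (Curvature form).** A *tangent field* is a smooth periodic $u(\theta)\in\mathbb R^m$ with $Z^\top u\equiv0$. The *curvature form* is

$$\mathcal Q(u)=\langle u^\top Hu\rangle .$$

It is *definite* if $\mathcal Q(u)\ne0$ for all tangent fields $u\not\equiv0$; it then has one sign. A *neutral field* is a tangent field with $\mathcal Q(u)=0$ and $Hu\not\equiv0$.

Up to the factor $\pm|Z|$, the restriction of $H$ to $Z^\perp$ is the second fundamental form of the isochron. If it takes both signs along $\Gamma$, a neutral field exists. Indeed, choose tangent fields with $\mathcal Q(u_+)>0>\mathcal Q(u_-)$, and a number $r$ such that $u=u_++ru_-$ has $\mathcal Q(u)=0$. Then $Hu\equiv0$ would give $\mathcal Q(u_+)=r^2\mathcal Q(u_-)\le0$.

Earlier results on synchronization by noise in the connections give exponential rates under different hypotheses. Russo and Shorten [8] design a synchronizing noise layer in which all edges share one Wiener process. Li, Wu, and Zhang [9] treat linear agents with a deterministic consensus protocol and relative-state-dependent noise. The criteria of [1, 2] are sufficient conditions. We know of no earlier result that synchronizes all networks by independent coupling noise alone, or that bounds the rate over all smooth noises.

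**Theorem 1 (One noise synchronizes all networks).** *Suppose that the oscillator has a neutral field. There is a compactly supported coupling noise $C$, depending only on $F$, such that for every connected weighted graph, every $\delta>0$, and every $\alpha\in(0,1/2)$:*

1. *the network synchronizes with exponent $\alpha$;*
2. *from every initial state in $\Omega^N$, almost surely,*
$$\max_{i,j}|x_i(t)-x_j(t)|+\max_i\operatorname{dist}(x_i(t),\Gamma)=O(t^{-\alpha}).$$

The lower bounds use two conditions on the graph. Neither involves the values of the positive weights.

- **(O)** There are unit vectors $b_1,\dots,b_N$ in some Euclidean space with $\sum_ib_i=0$, and $b_i\perp b_j$ whenever $c_{ij}>0$.
- **(I)** Some set of more than $N/2$ nodes contains no edge.

Condition (O) holds for every bipartite graph with at least two nodes on each side: use regular polygons, or antipodal pairs, in two orthogonal planes. Condition (I) also holds if the sides have different sizes. Thus both hold for the chain of five nodes, and for all trees of odd order other than stars.

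**Theorem 2 (Lower bounds).** *Let $C$ be any coupling noise, and let the graph satisfy (O). There is $\delta_0>0$, depending on $F$, $C$, and the weighted graph, such that for $0<\delta<\delta_0$:*

1. *the network does not synchronize with any exponent $\alpha>1$;*
2. *if (I) holds, it does not synchronize with any exponent $\alpha>1/2$;*
3. *if (I) holds and $\mathcal Q$ is definite, it does not synchronize with any exponent $\alpha>0$.*

The proofs borrow several known tools. The correctors are perturbed test functions [12]. The vectors in (O) form an orthonormal representation of the complementary graph in the sense of Lovász [10]. We use them for a comparison with planar Brownian motion, an idea familiar from the study of particle collisions [11].

## 3 Phase and amplitude equations: A short review

The normal bundle of $\Gamma$ is trivial, so near $\Gamma$ there are smooth coordinates $(\theta,\rho)$ with $\theta=\Phi(x)$, $\rho\in\mathbb R^{m-1}$, and $\Gamma=\{\rho=0\}$. The isolated oscillator becomes

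$$\dot\theta=\omega,\qquad\dot\rho=A(\theta)\rho+O(|\rho|^2).$$

Let $U(\theta,\xi)$ solve $\omega\,\partial_\theta U=A(\theta)U$ with $U(\xi,\xi)=I$. After multiplying $\rho$ by the square root of the periodic matrix $\int_\theta^\infty U(\xi,\theta)^\top U(\xi,\theta)\,d\xi$, we may assume that

$$\rho^\top A(\theta)\rho\le-2\lambda|\rho|^2\qquad\text{for some }\lambda>0 .$$

Fix a tube $\mathcal T=\{|\rho|\le\rho_0\}$ so small that $F\cdot\nabla|\rho|^2\le-2\lambda|\rho|^2$ on it.

For the network, write $\rho=(\rho_1,\dots,\rho_N)$, $w_{ij}=\delta^2c_{ij}^2$, and $C_{ij}=C(x_j,x_i)$. Let $\mathcal L$ be the generator of (1), and let $\mathcal S=\{e=0,\ \rho=0\}$ be the synchronous cycle. As in [1, Section 5], the Itô formula gives

$$d\theta_i=\Big(\omega+\frac12\sum_jw_{ij}h_{ij}\Big)dt+\delta\sum_jc_{ij}\nabla\Phi(x_i)^\top C_{ij}\,dW_{ij},\tag{2}$$

where we define

$$h_{ij}=\operatorname{tr}\big[C_{ij}^\top\nabla^2\Phi(x_i)C_{ij}\big],\qquad a_{ij}=\big|C_{ij}^\top\nabla\Phi(x_i)\big|^2 .$$

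The martingale parts of different phases are orthogonal, and that of $\theta_i$ has quadratic variation rate $\sum_jw_{ij}a_{ij}$. We do not replace $x_i$ by a point of the cycle, so (2) is exact.

For each integer $p\ge1$, the Itô formula also gives, on $\mathcal T^N$,

$$\mathcal L|\rho|^{2p}\le-2p\lambda|\rho|^{2p}+K_p|\rho|^{2p-2}\sum_{i,j}w_{ij}|C_{ij}|^2,\tag{3}$$

with $K_p$ independent of $C$ and $\delta$.

## 4 Synchronization of oscillators with a neutral field

***Proof of Theorem 1.*** We proceed in five steps.

**Step 1. Constructing the noise.** Let $u$ be a neutral field. The linear functional $v\mapsto\langle u^\top Hv\rangle$ on smooth periodic fields is nonzero. It therefore does not vanish identically on the nonempty open set of fields with $Z^\top v>0$. Replacing $u$ by $-u$ if necessary, and multiplying $v$ by a small positive number, we obtain

$$Z^\top v>0,\qquad\big\langle(Z^\top v)^2\big\rangle<\langle u^\top Hv\rangle.\tag{4}$$

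Extend both fields to a neighborhood of $\mathcal T$ by

$$v(x)=v(\Phi(x)),\qquad u(x)=u(\Phi(x))-\frac{\nabla\Phi(x)\cdot u(\Phi(x))}{\omega}F(x).$$

Then $\nabla\Phi\cdot u=0$. Shrink $\mathcal T$ so that $\nabla\Phi\cdot v>0$ on it. Let $\chi\ge0$ be smooth, equal to one near $\Gamma$, and positive exactly on the interior of $\mathcal T$. With $\varphi=\Phi(y)-\Phi(x)$ and $\hat n=\nabla\Phi/|\nabla\Phi|$, define

$$C(y,x)=\chi(x)\chi(y)\Big\{\big[\sin\varphi\;u(x)+\sin^2\!\varphi\;v(x)\big]\hat n(x)^\top+|y-x|^4I\Big\}.\tag{5}$$

The matrix in braces has determinant $|y-x|^{4(m-1)}\big(|y-x|^4+\sin^2\!\varphi\;\hat n\cdot v\big)$. Hence $C(y,x)$ is invertible for distinct interior points $x,y$ of $\mathcal T$.

An oscillator outside the interior of $\mathcal T$ receives no noise. Every solution from $\Omega^N$ therefore enters $\mathcal T^N$ in finite time and stays there.

**Step 2. A Lyapunov function.** Put $\kappa=u^\top\nabla^2\Phi\,u$ and $\beta=u^\top\nabla^2\Phi\,v$. We first find a smooth function $G$ on $\mathcal T$ with

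$$F\cdot\nabla G=\kappa.\tag{6}$$

For small $r>0$, the field $F/(1+r\kappa)$ has the same orbits and Poincaré map as $F$. Its period on $\Gamma$ is also the same, because $\mathcal Q(u)=0$. Its smooth phase map $\tilde\Phi$ thus satisfies $F\cdot\nabla\tilde\Phi=\omega(1+r\kappa)$. Both phase maps wind once around the tube, so $G=(\tilde\Phi-\Phi)/(r\omega)$ lifts to a real function. This function solves (6).

Near $\mathcal S$, write $\simeq$ for equality up to $o(|e|^4+|\rho|^6)$, uniformly in $\psi$. By Young's inequality, $|e|^p|\rho|^q\simeq0$ whenever $p/4+q/6>1$. Let

$$\varphi_{ij}=e_j-e_i,\qquad S_i=\sum_jw_{ij}\varphi_{ij}^2,\qquad D=\sum_{i,j}w_{ij}\varphi_{ij}^4 .$$

From (5), $|C_{ij}|=O(|e|+|\rho|^4)$ and

$$\begin{aligned}h_{ij}&=\kappa(x_i)\varphi_{ij}^2+2\beta(x_i)\varphi_{ij}^3+O(|e|^4+|e||\rho|^4+|\rho|^8),\\ a_{ij}&=(\nabla\Phi\cdot v)(x_i)^2\varphi_{ij}^4+O(|e|^6+|e|^2|\rho|^4+|\rho|^8).\end{aligned}$$

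The symmetry of the weights gives $\sum_{i,j}w_{ij}e_i\varphi_{ij}^3=-D/2$. Hence

$$\begin{aligned}\mathcal L|e|^2&=\sum_{i,j}w_{ij}\Big[e_ih_{ij}+\big(1-\tfrac1N\big)a_{ij}\Big]\\&\simeq\sum_i\kappa(x_i)e_iS_i-\Big[u^\top Hv-\big(1-\tfrac1N\big)(Z^\top v)^2\Big](\psi)\,D .\end{aligned}$$

To remove the cubic term, set $V_3=-\sum_iG(x_i)e_iS_i$. The second-order terms of $\mathcal LV_3$ have sizes $|e|^3|C_{ij}|^2$, $|e|^2|C_{ij}|\sqrt{a_{ij}}$, and $|e|a_{ij}$, all of which are $\simeq0$. By (2) and (6), the first-order terms give

$$\mathcal LV_3\simeq-\sum_i\kappa(x_i)e_iS_i+(G\kappa)(\gamma(\psi))\,P_4(e),$$

where $P_4$ is a homogeneous quartic polynomial. On $\Gamma$ we have $G\kappa=\frac\omega2\frac{d}{d\theta}G^2$, which has mean zero.

Thus $\mathcal L(|e|^2+V_3)\simeq f(\psi,e)$, where $f$ is a homogeneous quartic in $e$ with periodic coefficients. By (4) and connectivity, its mean satisfies $\langle f\rangle\le-c|e|^4$ for some $c>0$. Let $V_4$ be a quartic with periodic coefficients that solves $\omega\,\partial_\psi V_4=\langle f\rangle-f$. Then $\mathcal LV_4\simeq\langle f\rangle-f$.

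Finally, (3) and Young's inequality give

$$\mathcal L|\rho|^{2p}\le-p\lambda|\rho|^{2p}+K'_p|e|^{2p}\tag{7}$$

in a neighborhood of $\mathcal S$ that depends on $p$. The function

$$V=|e|^2+V_3+V_4+|\rho|^6$$

is comparable to $|e|^2+|\rho|^6$ near $\mathcal S$. On a small neighborhood $\mathcal U=\{V<v_0\}$ of $\mathcal S$, with $v_0\le1$, it satisfies

$$\mathcal LV\le-c'(|e|^4+|\rho|^6)\le-cV^2 ,\tag{8}$$

with new constants $c,c'>0$.

**Step 3. Local convergence.** Start in $\mathcal U$, with initial value $V_0$, and let $\tau$ be the exit time. By (8), $\mathbb P(\tau<\infty)\le V_0/v_0$, and $Y_t=V(x(t))\mathbf 1_{t<\tau}$ is a nonnegative supermartingale. Jensen's inequality gives

$$\mathbb EY_{t_2}\le\mathbb EY_{t_1}-c\int_{t_1}^{t_2}(\mathbb EY_t)^2dt,$$

so $\mathbb EY_t\le1/(ct)$. Apply the maximal inequality from time $0$ and from each time $2^n$. For $\alpha<1/2$ and $L>0$, we get

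$$\mathbb P\big(Y_t>L\min\{V_0,t^{-2\alpha}\}\text{ for some }t\big)\le\frac1L+\sum_{n\ge0}\frac{2^{2\alpha(n+1)}}{cL\,2^n}=\frac{K_\alpha}L .$$

This proves part 1.

Let $\mathcal E$ be the event that the solution eventually stays in $\mathcal U$, with $V=O(t^{-2\alpha})$ for all $\alpha<1/2$. Letting $L\to\infty$ shows that $\mathbb P(\mathcal E)\ge1/2$ from every point of $\mathcal U'=\{V<v_0/2\}$.

**Step 4. Global convergence.** We use the Stroock–Varadhan support theorem [13]. For an equation whose coefficients are smooth and bounded with bounded derivatives, the support of the law of a solution is the closure of the trajectories obtained from the Stratonovich form by replacing the noises with piecewise constant controls. The theorem applies here because we may modify $F$ outside a neighborhood of $\mathcal T$.

Let $\mathcal N\subset\mathcal T^N$ be the set of states from which no controlled trajectory reaches $\mathcal U'$. It is closed and forward invariant. Taking large controls for short times shows that it is also invariant under the flow of each noise field, in both directions.

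Suppose that $\mathcal N\neq\emptyset$. The Stratonovich correction for node $i$ vanishes when $x_i\in\partial\mathcal T$, and $F$ points inward there. So $\mathcal N$ contains interior points. Choose one with the largest number of distinct positions $x_i$.

These positions are not all equal, since the uncontrolled trajectory would then converge to $\mathcal S$. Suppose that some of them coincide. By connectivity, a node $i$ in such a cluster has a neighbor $j$ with $x_j\ne x_i$. Since $C_{ij}$ is invertible, we can move $x_i$ alone and create a new position, contrary to maximality. Thus all positions are distinct.

The interior configurations with distinct positions form a connected open set, because $m\ge2$. The noise fields span the tangent space at each of its points. So $\mathcal N$ contains this whole set, which meets $\mathcal U'$. This is a contradiction.

The probability of reaching $\mathcal U'$ is therefore positive on $\mathcal T^N$. It is lower semicontinuous, so it is bounded below by compactness. The event $\mathcal E$ is invariant under time shifts. By the Markov property, its conditional probability given the past up to time $t$ is bounded below by a positive constant. Lévy's zero–one law gives $\mathbb P(\mathcal E)=1$.

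**Step 5. Decay of the amplitudes.** Fix $\alpha<1/2$, an integer $p\ge 1$, and $t_0\ge1/\lambda$. Stop the solution at the first time $t\ge t_0$ at which it is outside the neighborhood of (7) or has $|e|>t^{-\alpha}$. Until then, (7) shows that

$$t^{2p\alpha-2}|\rho|^{2p}+K'_p/t$$

is a nonnegative supermartingale, so it is almost surely bounded. By Step 4, the probability of stopping tends to zero as $t_0\to\infty$. Hence $|\rho|=O(t^{-\alpha+1/p})$ almost surely. Since $p$ and $\alpha<1/2$ are arbitrary, part 2 follows. $\square$

## 5 Averaging for weak coupling noise

Now let $C$ be any coupling noise. It may depend on the amplitude differences, which it also excites. Amplitudes can then affect the phases at leading order, so the averaging has to include them.

### 5.1 Expansion near the synchronous cycle

Let $k\ge1$ be the integer for which

$$C(\gamma(\theta+\varphi),\gamma(\theta))=\varphi^kC_k(\theta)+O(|\varphi|^{k+1}),\qquad C_k\not\equiv0 .$$

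If all Taylor coefficients vanish identically, we call $C$ *flat*. In that case $k\ge1$ is arbitrary and $C_k=0$. Put

$$\zeta_{ij}=(e_j-e_i)^k,\qquad z=|e|^k+|\rho|,\qquad s=|e|+|\rho|,\qquad a=\sum_{i,j}w_{ij}a_{ij}.$$

Since $C(x,x)=0$, Taylor's theorem gives, on $\mathcal T^N\cap\{|e|\le1\}$,

$$C_{ij}=\hat C_{ij}+O(sz),\qquad\hat C_{ij}=\zeta_{ij}C_k(\psi)+B(\psi)[\rho_j-\rho_i],\tag{9}$$

where $B(\psi)[\cdot]$ is linear and matrix valued. In particular, $a$ and $h_{ij}$ are $O(z^2)$. Let $P(\theta)$ be the derivative of the coordinate map $x\mapsto\rho$ at $\gamma(\theta)$. Then

$$d\rho_i=\big[A(\psi)\rho_i+O(sz)\big]dt+\delta\sum_jc_{ij}\big[P(\psi)\hat C_{ij}+O(sz)\big]dW_{ij}.\tag{10}$$

We start with $\rho(0)=0$ and $e(0)=\varepsilon\nu$, where $\nu$ is a unit vector with zero sum and $\varepsilon\to0$. Fix $M>1$. Let $\tau_M$ be the first time at which $|e|=M\varepsilon$ or some $x_i$ reaches $\partial\mathcal T$. In this section, $t\ge1$ is deterministic and $\tau\le t\wedge\tau_M$ is any stopping time. The symbol $\int_0^\tau$ denotes a time integral along the solution.

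The intensity $\delta$ is fixed and sufficiently small. Positive constants $K,c$ do not depend on $\varepsilon$, $t$, or $\tau$. Constants $K_0$ are also independent of $\delta$ and $k$. When $C$ is flat, only the latter restrict $\delta$, so one value of $\delta_0$ serves for all $k$.

**Lemma 1 (Size of the amplitudes).** *For $0<p\le4$,*

$$\mathbb E\!\int_0^\tau\! z^p\le K\varepsilon^{kp}t,\qquad\mathbb E\!\int_0^\tau\! sz^2\le K\varepsilon^{2k+1}t,\qquad\mathbb E\!\int_0^\tau\! s^2z^2\le K\varepsilon^{2k+2}t .$$

*Moreover, $\mathbb E\,z(\tau)^2\le K\varepsilon^{2k}\sqrt t$, and the probability that some $x_i(\tau)$ lies on $\partial\mathcal T$ is at most $K\varepsilon^{4k}t$.*

*Proof.* We have $|C_{ij}|\le K_0|\rho|+K|e|^k$. For small $\delta$, (3) gives $\mathcal L|\rho|^4\le-\lambda|\rho|^4+K|e|^{4k}$. By Dynkin's formula,

$$\mathbb E|\rho(\tau)|^4+\lambda\,\mathbb E\int_0^\tau|\rho|^4\le K\varepsilon^{4k}t .$$

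The claims follow from the inequalities of Hölder and Markov, and from $s\le M\varepsilon+z$. $\square$

### 5.2 Computation of the averaged coefficients

We define three linear maps. The map $\mathcal R$ acts on periodic symmetric matrix functions by

$$(\mathcal R\Sigma)(\theta)=\frac1\omega\int_{-\infty}^\theta U(\theta,\xi)\,(P\Sigma P^\top)(\xi)\,U(\theta,\xi)^\top d\xi .$$

This is the periodic solution $R$ of $\omega R'=AR+RA^\top+P\Sigma P^\top$. The map $\mathcal B$ acts on symmetric matrices, at each phase, and is determined by $\mathcal B(rr^\top)=B[r]B[r]^\top$. The map $\mathcal A$ acts on arrays indexed by the edges:

$$(\mathcal Ay)_{ij}=\sum_lw_{il}y_{il}+\sum_lw_{jl}y_{jl}.$$

Set $\Sigma_0=C_kC_k^\top$ and $\Sigma_{n+1}=\mathcal B\mathcal R\Sigma_n$. These matrices are positive semidefinite, do not depend on $\delta$, and grow at most geometrically in $n$. Write $\zeta^2$ for the array $(\zeta_{ij}^2)$. Since $\|\mathcal A\|\le K_0\delta^2$, for small $\delta$ we can define

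$$\begin{aligned}\bar a_{ij}(e)&=\sum_{n\ge0}\mu_n\,(\mathcal A^n\zeta^2)_{ij},&\mu_n&=\langle Z^\top\Sigma_nZ\rangle,\\ \bar h_{ij}(e)&=\sum_{n\ge0}\mu'_n\,(\mathcal A^n\zeta^2)_{ij},&\mu'_n&=\langle\operatorname{tr}[H\Sigma_n]\rangle.\end{aligned}\tag{11}$$

Both arrays are symmetric in $i$ and $j$, although $C$ need not be.

**Lemma 2 (Averaging).** *Let $(f_{ij},\bar f_{ij})$ be either $(a_{ij},\bar a_{ij})$ or $(h_{ij},\bar h_{ij})$.*

1. *For each edge there is a smooth function $g=O(z^2)$, whose martingale part has quadratic variation rate $O(z^4)$, such that*
$$\mathcal Lg=\bar f_{ij}-f_{ij}+O(sz^2)+\mathbf 1_{k=1}\,O(z\sqrt a).\tag{12}$$
2. *Fix positive numbers $\ell_{ij}$ on the edges. Suppose that the series for $\bar f$ has a nonzero coefficient, and let $\pm$ be the sign of the first one. Then, for small $\delta$,*
$$\pm\sum_{i,j}w_{ij}\ell_{ij}\bar f_{ij}(e)\ge c|e|^{2k}.$$

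*Proof.* Let $J=ZZ^\top$ or $J=H$, respectively, and put $\hat f=\operatorname{tr}[\hat C_{ij}^\top J(\psi)\hat C_{ij}]$. By (9), $f_{ij}=\hat f+O(sz^2)$. Let $\hat{\mathcal L}$ be the generator of the system in which $\zeta$ is constant, $d\psi=\omega\,dt$, and $\rho$ obeys (10) without its error terms.

**Step 1. Solving $\hat{\mathcal L}g=\tilde f(\zeta)-\hat f$.** We look for

$$g=\rho^\top G_2(\psi)\rho+\rho^\top G_1(\psi)\zeta+\zeta^\top G_0(\psi)\zeta$$

with periodic coefficients, and for a quadratic form $\tilde f$ with constant coefficients. The equations are triangular. With $\mathbf A=I_N\otimes A$, the first prescribes

$$\omega G_2'+\mathbf A^\top G_2+G_2\mathbf A+\mathcal D(\psi)[G_2],$$

where $\mathcal D$ is linear and $\|\mathcal D\|\le K_0\delta^2$. Since $\mathbf A$ generates a contraction, there is a smooth periodic solution for small $\delta$. The second equation prescribes $\omega G_1'+\mathbf A^\top G_1$ in terms of $\hat f$ and $G_2$, and also has a periodic solution. The third prescribes $\omega G_0'$, and we choose $\tilde f$ so that its right side has mean zero.

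**Step 2. Identifying $\tilde f$.** Put

$$\Xi_{ij}=\sum_n(\mathcal A^n\zeta^2)_{ij}\Sigma_n,\qquad R_i=\sum_jw_{ij}\mathcal R\,\Xi_{ij}.$$

The definitions give $\Xi_{ij}=\zeta_{ij}^2\Sigma_0+\mathcal B(R_i+R_j)$. Let $\mathbf E_\psi$ denote the mean over independent centered Gaussian vectors $\rho_i$ with covariances $R_i(\psi)$. Then $\mathbf E_\psi[\hat C_{ij}\hat C_{ij}^\top]=\Xi_{ij}$.

Since $g$ has degree at most two in $\rho$, the differential equation for $R_i$ gives $\mathbf E_\psi[\hat{\mathcal L}g]=\omega\frac{d}{d\psi}\mathbf E_\psi[g]$. Averaging over $\psi$ yields $\tilde f=\langle\operatorname{tr}[J\,\Xi_{ij}]\rangle=\bar f_{ij}$.

**Step 3. Comparing the generators.** Regard $g$ as a function of $(\theta,\rho)$. Its first derivatives are $O(z)$ and its second derivatives are bounded. Since $C_{ij}=O(z)$, its quadratic variation rate is $O(z^4)$.

The error terms of (10) and the drifts $h_{ij}$ contribute $O(sz^2)$ to $(\mathcal L-\hat{\mathcal L})g$. The remaining terms are $O(a)\,\partial_\theta^2g$ and $O(z\sqrt a)\,\partial_\theta\partial_\rho g$, which are $O(z\sqrt a)$. If $k\ge2$, these second derivatives are $O(s)$, so the remaining terms are also $O(sz^2)$. This proves (12).

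**Step 4. The sign.** The entries of $\mathcal A$ are nonnegative, and $(\mathcal Ay)_{ij}\ge w_{ij}y_{ij}$ for $y\ge0$. By connectivity, there are $c_1,c_2>0$, independent of $n$ and $\delta$, such that

$$(c_1\delta^2)^{n+1}|e|^{2k}\le\sum_{i,j}w_{ij}\ell_{ij}(\mathcal A^n\zeta^2)_{ij}\le(c_2\delta^2)^{n+1}|e|^{2k}.$$

For small $\delta$, the first nonzero term of the series therefore dominates the sum of the others. $\square$

### 5.3 Noise that is tangent to the isochrons

If the averaged phase variance vanishes, the true variance is smaller by two powers of $\varepsilon$.

**Lemma 3 (Vanishing phase variance).** *If $\mu_n=0$ for all $n$, then $Z^\top C_k\equiv0$ and*
$$\mathbb E\int_0^\tau a\le K\varepsilon^{2k+2}t .$$

*Proof.* Each $\Sigma_n$ is positive semidefinite, so the hypothesis gives $\Sigma_nZ\equiv0$. The case $n=0$ is the first claim.

Let $\mathcal V(\theta)\subset\mathbb R^{m-1}$ be the sum over $n$ of the ranges of $(\mathcal R\Sigma_n)(\theta)$. Equivalently, it is spanned by the ranges of $U(\theta,\xi)P(\xi)\Sigma_n(\xi)$ for $\xi\le\theta$ and $n\ge0$. Thus $U(\theta,\xi)\mathcal V(\xi)\subset\mathcal V(\theta)$ for $\xi\le\theta$. The dimension of $\mathcal V$ is nondecreasing and periodic, so it is constant and the inclusion is an equality. In particular, the orthogonal projection $\Pi(\theta)$ onto $\mathcal V(\theta)^\perp$ is smooth.

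If $r$ lies in the range of $\mathcal R\Sigma_n$, then $B[r]B[r]^\top$ is at most a multiple of $\Sigma_{n+1}$. The range of $B[r]$ then lies in that of $\Sigma_{n+1}$. By linearity,

$$Z^\top C_k=0,\quad\Pi PC_k=0,\qquad Z^\top B[r]=0,\quad\Pi PB[r]=0\quad\text{for }r\in\mathcal V.\tag{13}$$

Let $\rho_i^\perp=\Pi(\theta_i)\rho_i$ and $y=\sum_i|\rho_i^\perp|^2$. By (9) and (13), both $|C_{ij}^\top\nabla\Phi(x_i)|$ and $|D_{x_i}\rho_i^\perp\,C_{ij}|$ are at most $K_0\sqrt y+Ksz$.

The quantity $|\rho_i^\perp|$ is the distance from $\rho_i$ to an invariant family of subspaces. The linear flow $\dot\rho_i=A\rho_i$ therefore contracts it at rate $2\lambda$. The nonlinear part of $F$ and the second derivatives of $\rho_i^\perp$ contribute $O(\sqrt y\,z^2)$ to $\mathcal Ly$. For small $\delta$, we obtain

$$\mathcal Ly\le-4\lambda y+K_0\delta^2y+K\sqrt y\,z^2+Ks^2z^2\le-\lambda y+Ks^2z^2 .$$

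Since $y(0)=0$, this gives $\mathbb E\int_0^\tau y\le K\,\mathbb E\int_0^\tau s^2z^2$. Finally $a\le K(y+s^2z^2)$, and Lemma 1 completes the proof. $\square$

## 6 Lower bounds on the rate of synchronization

***Proof of Theorem 2.*** We show that one of two behaviors occurs as $\varepsilon\to0$.

- *Amplification:* there is a direction $\nu$ such that, for every $M$, the probability that $|e|$ reaches $M\varepsilon$ tends to one.
- *Persistence of order $n$:* whenever $t=o(\varepsilon^{-n})$, the probability that $|e|\ge\varepsilon/2$ throughout $[0,t]$ tends to one.

Amplification excludes synchronization with any exponent. Persistence of order $n$ excludes all $\alpha>1/n$, as we see by taking $t=(4M/\varepsilon)^{1/\alpha}$ in Definition 1.

Every time horizon below is $o(\varepsilon^{-2k})$. By Lemma 1, the probability of stopping on $\partial\mathcal T$ therefore tends to zero.

**Case 1. Phase diffusion: some $\mu_n$ is nonzero.** We prove amplification. With the vectors of (O), define

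$$b(y)=\sum_iy_ib_i,\qquad q(y)=|b(y)|^2 .$$

The function $q$ is unchanged when a constant is added to all $y_i$, and $\partial_i^2q=2$. On each edge $b_i$ and $b_j$ are orthonormal. Where $q>0$, Bessel's inequality gives

$$(\partial_i^2+\partial_j^2)\log q=\frac4{q^2}\Big(|b(y)|^2-(b_i\cdot b(y))^2-(b_j\cdot b(y))^2\Big)\ge0.\tag{14}$$

Choose $\nu$ with $q(\nu)>0$, and fix $0<\eta<q(\nu)$ and $T\ge1$. Let $\sigma$ be the first time at which $q(e/\varepsilon)=\eta$. Put

$$t=T\varepsilon^{2-2k},\qquad\tau=t\wedge\tau_M\wedge\sigma .$$

For $\Lambda=q$ or $\Lambda=\log q$, equation (2) gives

$$\mathbb E\,\Lambda\big(e(\tau)/\varepsilon\big)-\Lambda(\nu)=\frac1{2\varepsilon^2}\,\mathbb E\int_0^\tau\sum_{i,j}w_{ij}a_{ij}\,(\partial_i^2\Lambda)(e/\varepsilon)+o(1).\tag{15}$$

Indeed, by Lemma 1 the drifts $h_{ij}$ contribute $O(\varepsilon^{2k-1}t)=O(\varepsilon)$.

*The process rarely stops at time $t$.* Taking $\Lambda=q$ gives $\mathbb E\int_0^\tau a\le K\varepsilon^2$ for small $\varepsilon$, with $K$ independent of $T$. By Cauchy–Schwarz and Lemma 1, $\mathbb E\int_0^\tau z\sqrt a\le K\sqrt T\varepsilon^2$. Dynkin's formula applied to (12) now yields

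$$\mathbb E\int_0^\tau\sum_{i,j}w_{ij}\bar a_{ij}\le K\sqrt T\,\varepsilon^2+KT\varepsilon^3 .$$

All $\mu_n$ are nonnegative. By part 2 of Lemma 2, the integrand is at least $c_\eta\varepsilon^{2k}$ before time $\sigma$. Hence

$$\limsup_{\varepsilon\to0}\mathbb P(\tau=t)\le K_\eta/\sqrt T.\tag{16}$$

*The process rarely stops at time $\sigma$.* Take $\Lambda=\log q$. We claim that the $a_{ij}$ in (15) can be replaced by a nonnegative symmetric array, at a cost of $o(1)$.

If $k=1$, use $|\hat C_{ij}^\top Z(\psi)|^2$. It is symmetric because $\hat C_{ji}=-\hat C_{ij}$. It differs from $a_{ij}$ by $O(sz^2)$, and $\mathbb E\int_0^\tau sz^2=O(\varepsilon^3)$.

If $k\ge2$, use $\bar a_{ij}$. With $g$ from (12) and $\Lambda_i=(\partial_i^2\Lambda)(e/\varepsilon)$, the product rule gives

$$\mathcal L(\Lambda_ig)=\Lambda_i(\bar a_{ij}-a_{ij})+O\big(sz^2+z^3/\varepsilon+z^4/\varepsilon^2\big).$$

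By Lemma 1, the expected integral of the error is $O(\varepsilon^{2k+1}t)=O(\varepsilon^3)$. The boundary terms in Dynkin's formula are $O(\varepsilon^{2k}\sqrt t)=O(\varepsilon^3)$. This proves the claim.

Pairing $(i,j)$ with $(j,i)$ and using (14), we get

$$\mathbb E\log q(e(\tau)/\varepsilon)\ge\log q(\nu)-o(1).$$

Also $\log q(e(\tau)/\varepsilon)\le L:=\log(NM^2)$. Markov's inequality for $L-\log q$ gives

$$\limsup_{\varepsilon\to0}\mathbb P(\tau=\sigma)\le\frac{L-\log q(\nu)}{L-\log\eta}.\tag{17}$$

Choose $\eta$ small and then $T$ large. By (16) and (17), the process stops at $|e|=M\varepsilon$ with probability arbitrarily close to one. This proves amplification.

**Case 2. No phase diffusion: all $\mu_n$ vanish.** Let $X(e)$ be the orthogonal projection of the vector $\big(\frac12\sum_jw_{ij}\bar h_{ij}(e)\big)_i$ onto the vectors with zero sum. We claim that, for $t\ge1$ and any stopping time $\tau\le t\wedge\tau_M$,

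$$e(\tau)=\varepsilon\nu+\int_0^\tau X(e)+\Delta,\qquad\mathbb E|\Delta|\le K\big(\varepsilon^{k+1}\sqrt t+\varepsilon^{2k+1}t\big).\tag{18}$$

By Lemma 3, the martingale in (2) has $L^2$ norm at most $K\varepsilon^{k+1}\sqrt t$. To replace $h_{ij}$ by $\bar h_{ij}$, apply the Itô formula to the function $g$ in (12). By Lemma 1, its boundary terms and martingale part have $L^1$ norm at most $K\varepsilon^{2k}\sqrt t$. By Lemmas 1 and 3 and Cauchy–Schwarz, $\mathbb E\int_0^\tau(sz^2+z\sqrt a)\le K\varepsilon^{2k+1}t$. This proves (18), from which we draw three conclusions.

*(a) Persistence of order $1$ holds.* Take $M=2$, and stop also when $|e-\varepsilon\nu|=\varepsilon/2$. We have $|X(e)|\le K\varepsilon^{2k}$. If $t=o(\varepsilon^{-1})$, then (18) gives $\mathbb E|e(\tau)-\varepsilon\nu|=o(\varepsilon)$. So $\tau=t$ with probability tending to one.

*(b) If all $\mu'_n$ vanish, persistence of order $2k$ holds.* Now $X=0$, and the same argument works for $t=o(\varepsilon^{-2k})$.

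*(c) If some $\mu_n'$ is nonzero and (I) holds, there is amplification.* Let $\mathcal I$ be the set in (I). Put $\ell_i=-1/|\mathcal I|$ on $\mathcal I$, and $\ell_i=1/(N-|\mathcal I|)$ elsewhere. Then $\sum_i\ell_i=0$, and $\ell_i+\ell_j>0$ on every edge. By symmetry,

$$\ell\cdot X(e)=\frac14\sum_{i,j}w_{ij}(\ell_i+\ell_j)\bar h_{ij}(e).$$

By part 2 of Lemma 2, one of the two vectors $\nu=\pm\ell/|\ell|$ satisfies $\nu\cdot X(e)\ge c|e|^{2k}$. Start in that direction. Take $t=T\varepsilon^{1-2k}$ with $c\,4^{-k}T>M$, and stop also when $\nu\cdot e=\varepsilon/2$. Then (18) gives

$$\nu\cdot e(\tau)\ge\varepsilon+c\,(\varepsilon/2)^{2k}\tau-|\Delta|,\qquad\mathbb E|\Delta|=O(\varepsilon^{3/2}).$$

On the event $|\Delta|<\varepsilon/2$, this rules out both $\nu\cdot e(\tau)=\varepsilon/2$ and $\tau=t$. Hence $|e(\tau)|=M\varepsilon$ with probability tending to one.

**Conclusion.** Case 1 and (a) prove part 1. Case 1, (b), and (c) prove part 2.

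For part 3, it remains to consider Case 2 with $\mathcal Q$ definite. If $C$ is not flat, Lemma 3 shows that the columns of $C_k$ are tangent fields, and they are not all zero. The coefficient $\mu_0'$ is the sum of $\mathcal Q$ over these columns. It is nonzero, so (c) applies. If $C$ is flat, all $\Sigma_n$ vanish and (b) applies for every $k$. In both situations no exponent $\alpha>0$ is possible. $\square$

## 7 Planar oscillators

Let $\alpha^*(F)$ be the supremum of the $\alpha$ for which a single coupling noise synchronizes every connected weighted graph with exponent $\alpha$, for all sufficiently small $\delta$. The bound on $\delta$ may depend on the graph. Put $\alpha^*(F)=0$ if there is no such $\alpha$.

Theorems 1 and 2, the latter applied to the chain of five nodes, show that $\alpha^*=1/2$ if there is a neutral field, and that $\alpha^*=0$ if $\mathcal Q$ is definite. For analytic planar oscillators these cases are exhaustive.

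**Proposition 1 (Classification in the plane).** *Let $m=2$ and let $F$ be real analytic. Let $u(\theta)$ be a unit tangent field, and put $\kappa_0=u^\top Hu$. Then $\alpha^*(F)=1/2$ if $\kappa_0$ changes sign or vanishes identically. Otherwise $\alpha^*(F)=0$.*

*Proof.* A change of sign gives a neutral field, as shown after Definition 2.

Suppose that $\kappa_0\equiv0$. Then $u$ is neutral unless $Hu\equiv0$. In that event $u\cdot Z'=u^\top H\gamma'=0$, so $Z$ has a fixed direction $Z_0$. Since $Z\cdot\gamma'=1$, the function $Z_0\cdot\gamma$ is strictly increasing. This is impossible on a closed curve.

In the remaining case, $\kappa_0$ has one sign and is not identically zero. The PRCs solve linear adjoint equations with analytic coefficients [1, 7], so $\kappa_0$ is analytic and has finitely many zeros. Hence $\mathcal Q(fu)=\langle f^2\kappa_0\rangle\ne0$ for every smooth periodic $f\not\equiv0$, and $\mathcal Q$ is definite. $\square$

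**Example 1 (Hopf normal form with shear).** For $x\in\mathbb C$ and $\beta\in\mathbb R$, consider

$$\dot x=\big(1+\mathrm i(\omega+\beta)\big)x-(1+\mathrm i\beta)|x|^2x .$$

The phase map is $\Phi=\operatorname{Im}[(1-\mathrm i\beta)\log x]$, and a unit tangent field is $u=(1+\mathrm i\beta)\exp(\mathrm i\theta)/\sqrt{1+\beta^2}$. Differentiating twice gives $\kappa_0=-\beta$. Thus $\alpha^*=1/2$ for $\beta=0$, which is the normal form used in [1], and $\alpha^*=0$ for every $\beta\ne0$.

**Example 2 (Curvature of both signs).** Take $\beta=0$ in Example 1, write $x=(\xi_1,\xi_2)$, and transform the vector field by the map $(\xi_1,\xi_2)\mapsto(\xi_1,\xi_2+\xi_1^2)$. The result is a polynomial oscillator with phase map $\arg\big(\xi_1+\mathrm i(\xi_2-\xi_1^2)\big)$. The tangent field $u=(\cos\theta,\ \sin\theta+2\cos^2\theta)$ satisfies $u^\top Hu=-2\cos^3\theta$. This changes sign, so $\alpha^*=1/2$.

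## 8 Conclusions

We studied networks of identical oscillators whose only interaction is a smooth, independent Itô coupling noise. When the oscillator has a neutral field, one such noise synchronizes every connected undirected network almost surely, with every exponent below $1/2$. For weak noise on graphs that satisfy (O) and (I), no larger exponent is possible in the sense of Definition 1, and no positive exponent is possible when the curvature form is definite. The second-order PRC thus governs whether coupling noise can synchronize all networks at a polynomial rate.

Three questions remain open.

1. The lower bounds use the stability requirement of Definition 1. They do not exclude faster almost sure convergence after large excursions, and they do not cover strong noise.
2. The best exponent for an individual graph is not determined when (O) or (I) fails. Complete graphs are an example.
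3. Beyond analytic planar systems, one degenerate class is not classified: $\mathcal Q$ is semidefinite but not definite, and all its null fields satisfy $Hu\equiv0$.
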